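# How Much Can Spike Order Matter? A Gain Threshold in Wide Gaussian Integrate-and-Fire Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can the order of input spikes raise the output of a converted spiking network when all input counts are fixed? We study infinitely wide feedforward networks of non-leaky, soft-reset integrate-and-fire neurons with centered Gaussian weights, no bias and no synaptic filter. We compare the mean-square output rate with that of the corresponding ReLU network, allowing an additive error of one spike per neuron. For one layer the worst-case factor is exactly 2. At depth $L$ it depends on the gain $g$, the ratio of weight scale to threshold. It is bounded for $g<\sqrt2$, at most $\exp(O(L^{3/4}))$ for $g=\sqrt2$, and exponential in $L$ for every $g>\sqrt2$. In the last regime, for every large depth and on long horizons, we construct two inputs that differ only by a permutation of time bins and contain one spike per bin. One gives an exponentially small output rate, and the other a rate bounded below independently of depth.

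## 1 Introduction

Conversion replaces each ReLU unit by an integrator whose spike count should reproduce the activation. An integrator cannot withdraw a spike. If excitation precedes the inhibition that cancels it, the count comes out too large.

Anonymous (2026), henceforth *the source*, develops a wide Gaussian limit in which such effects can be measured. Its Theorem 3.5 separates two inputs with equal count laws and equal per-bin rates. The separation is about $10^{-3}$ in mean-square rate, and every recursion it tests contracts locally with depth. For the conversion integrator, it proves that rates suffice up to $O(1/T)$ over $T$ steps if the final membrane potential stays bounded in mean. A one-layer example with late spikes shows that this hypothesis can fail.

We ask what guarantee survives with no hypothesis on timing, and how large an equal-rate separation can become at depth. For zero-bias, unfiltered integrators with centered Gaussian weights, *we prove the following:*

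i. One layer can double the ReLU network's mean-square rate and cannot do more. A factor of two can persist at any depth.

ii. For $g>\sqrt2$, permuting the time bins of a suitable long input moves the output of a deep network from $e^{-cL}$ to a constant.

iii. This threshold is exact. The worst-case excess is subexponential in depth at $g=\sqrt2$ and bounded below that gain, uniformly over inputs and horizons.

The exponential excess comes from the limit of one spike per step. With that ceiling and integer rounding removed, the excess is bounded at every gain (Proposition A.7).

## 2 Related Work

**Unevenness error.** Soft-reset conversion is analyzed by Rueckauer et al. (2017). Bu et al. (2022) identify the error caused by arrival order. Hao et al. (2023) find empirically that its most frequent form is a neuron that fires although its ReLU counterpart is silent. Our lower bound uses that event. Yu et al. (2026) search for adversarial retimings of trained networks. We know of no earlier determination of the worst case for wide random networks.

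**Positive guarantees.** Oh & Lee (2026) bound the error with which spiking networks track rate networks, assuming small absolute row sums of the weights. These sums diverge in the Gaussian limit. Yan et al. (2026) obtain timing-independent outputs with a different, charge-conserving neuron.

**Signal propagation.** The gain $\sqrt2$ preserves second moments in ReLU networks (He et al., 2015), and Lee et al. (2018) give the associated kernel recursion. Wieland et al. (2015) find a critical coupling for slow fluctuations in an iterated Gaussian description of integrate-and-fire neurons. Our threshold concerns the excess over the rate network, after its own growth is divided out. We take the spiking recursion and the equal-marginal requirement from the source.

## 3 From Spike Order to a Gain Threshold

### 3.1 Setup: counts, drives and the excess factor

We use the source's model at its integrator endpoint:
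$$u_t=u_{t-1}+h_t-\vartheta s_{t-1},\qquad s_t=\mathbf 1\{u_t\ge\vartheta\},\qquad u_0=s_0=0 .$$
Here $\vartheta>0$, and $h_t$ is the weighted sum of the preceding layer's spikes at time $t$. Weights are independent $\mathcal N(0,\sigma^2/\text{fan-in})$. Put
$$g=\sigma/\vartheta,\qquad r=g/\sqrt2 .$$
Throughout, $\|\cdot\|$ is the $L^2$ norm and $G$ is standard normal. Positive constants $c,C$ depend only on $g$ and may change between occurrences.

An input $x$ is a finite population of spike trains on $\{1,\dots,T\}$. Let $N^0_t$ be the count up to time $t$ of a uniformly chosen input neuron. The source's Theorem 3.2 gives the limit as the hidden widths grow with $T,L$ fixed. In units of $\vartheta$, the accumulated drive $X$ of a neuron in layer $\ell+1$ is centered Gaussian, and
$$\mathbb E X_sX_t=g^2\,\mathbb E N^\ell_sN^\ell_t,\qquad N^{\ell+1}_t=N^{\ell+1}_{t-1}+\mathbf 1\{X_t\ge N^{\ell+1}_{t-1}+1\}.\tag{1}$$
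The boundary-null hypothesis of that theorem holds, because a centered Gaussian has no atom at a positive integer. All our theorems concern the exact recursion (1).

Write $a_\ell(t)=\|N^\ell_{\lfloor t\rfloor}\|$. The mean-square firing rate
$$K_L(x)=a_L(T)^2/T^2$$
is the diagonal of the source's rate-readout kernel. The ReLU network with the same input rates gives $K_L^{\rm ReLU}=r^{2L}K_0$. Define the *excess factor*
$$\Gamma_L(g)=\sup_{T,\,x}\ \frac{K_L(x)}{K_L^{\rm ReLU}(x)+T^{-2}} .$$
The term $T^{-2}$ allows an error of one spike per neuron.

Two inputs form a *permutation pair* if they differ by a permutation of the time bins and exactly one neuron fires in each bin. Each neuron then has the same count in both, and the population rate is the same constant in both. Such pairs are strongly rate equivalent in the source's sense.

### 3.2 Steady inputs reproduce the rate network

Let $K^{\rm clip}_0=K_0$ and $K^{\rm clip}_{\ell+1}=\mathbb E\min\{g(K^{\rm clip}_\ell)^{1/2}G_+,1\}^2$. Then $K_L^{\rm clip}\le K_L^{\rm ReLU}$.

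**Proposition 3.1 (Steady inputs).** *Suppose $\|N^0_t-(t/T)N^0_T\|\le3$ for all $t\le T$, and let $a\ge\max\{a_0(T),9\}$. Then*
$$\Big|a_L(T)-T\sqrt{K_L^{\rm clip}}\Big|\le3\big(C\sqrt{\log a}\big)^L .$$

The proof is in Appendix A.1. This proposition controls the first member of each pair below.

### 3.3 One layer can double the kernel

**Theorem 3.2 (The factor two).** *Fix $g>0$ and $L\ge1$. Every input satisfies $K_L\le2^LK_L^{\rm ReLU}$. There are permutation pairs $(x_n,x_n')$ with*
$$\lim_{n\to\infty}\frac{K_L(x_n)}{K_L^{\rm ReLU}(x_n)}=1,\qquad \liminf_{n\to\infty}\frac{K_L(x_n')}{K_L^{\rm ReLU}(x_n')}\ge2 .$$
*Moreover, $2\le\Gamma_L(g)\le2^L$. In particular, $\Gamma_1(g)=2$.*

The count is at most the running maximum of the drive. Among drives produced by increasing counts, Brownian motion has the largest maximum. It is approached when the input neurons fire one after another (Appendix A.2).

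### 3.4 When depth amplifies timing

**Theorem 3.3 (Exponential equal-marginal separation).** *Let $g>\sqrt2$. There are $c,C>0$ such that, for every sufficiently large $L$, some permutation pair $(x,x')$ satisfies*
$$K_L(x)\le e^{-cL},\qquad K_L(x')\ge c .$$
*Its horizon can be chosen below $e^{CL\log L}$, or arbitrarily large. Moreover, $\Gamma_L(g)\ge e^{cL}$ for large $L$, already on horizons $T\le e^{CL}$.*

In $x'$, one neuron fires all its spikes at the start. The resulting burst grows with depth until it meets the ceiling. Early counts are then bounded by the elapsed time, while later counts have a Gaussian tail, so the two cannot be proportional across neurons.

Consequently, a fixed fraction of the next layer receives a positive early drive and a negative later one. These neurons emit spikes that the rate network lacks. We show that this recurs every bounded number of layers, so the burst grows at a rate $\Lambda>r$ (Appendix A.3).

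An exponential excess requires an exponentially long horizon, since the ratio defining $\Gamma_L$ is at most $T^2$.

### 3.5 When it cannot

**Theorem 3.4 (Bounds for arbitrary timing).** *If $g<\sqrt2$, then $\sup_L\Gamma_L(g)<\infty$. If $g=\sqrt2$, then $\Gamma_L(g)\le\exp(CL^{3/4})$.*

View $t\mapsto N_t^\ell$ as a curve in $L^2$. After division by $r$, a layer that takes running maxima cannot increase the curve's length or decrease the distance between its endpoints. We show that the curve straightens quickly enough for the successive excesses to be summable (Appendix A.4). For $g\le\sqrt2$, an energy inequality controls the effect of the ceiling (Appendix A.5).

## 4 Conclusion

In this model, the worst-case excess over the rate network grows exponentially with depth exactly when $g>\sqrt2$. Below that gain, a constant-factor upper bound holds for all timings, and the constant cannot be less than two. Above it, equal counts and flat population rates do not prevent a separation of constant size at any large depth. Such a separation therefore admits no general depth-contraction bound that is uniform in the horizon.

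The results are asymptotic, and we report no experiments. Our constant $c$ is very small and has not been optimized. We do not determine whether $\Gamma_L(\sqrt2)$ is bounded, and we do not treat leak, bias or trained weights.

## References

Anonymous. When do spikes matter? Timing beyond rates. Submission to ICLR 2027, 2026.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. Bu, W. Fang, J. Ding, P. Dai, Z. Yu, T. Huang. Optimal ANN-SNN conversion for high-accuracy and ultra-low-latency spiking neural networks. *ICLR*, 2022.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.

Z. Hao, T. Bu, J. Ding, T. Huang, Z. Yu. Reducing ANN-SNN conversion error through residual membrane potential. arXiv:2302.02091, 2023.

K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. *ICCV*, 2015.

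J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.

H. Oh, Y. Lee. Spiking neural networks incrementally track firing-rate networks. arXiv:2611.27322, 2026.

B. Rueckauer et al. Conversion of continuous-valued deep networks to efficient event-driven networks for image classification. *Front. Neurosci.* 11, 2017.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* 41, 1962.

S. Wieland, D. Bernardi, T. Schwalger, B. Lindner. Slow fluctuations in recurrent networks of spiking neurons. *Phys. Rev. E* 92, 2015.

J. Yan, K. You, Z. He, Y. Zhang. Determinism in the undetermined. arXiv:2603.15987, 2026.

Y. Yu et al. Time is all it takes: Spike-retiming attacks on event-driven spiking neural networks. arXiv:2602.03284, 2026.

## A Proofs

Besides the reflection principle and Donsker's theorem, we use three facts about centered Gaussian processes on countable sets.

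- **Slepian (1962).** If $X,Y$ have equal variances and $\mathbb EX_sX_t\ge\mathbb EY_sY_t$ for all $s,t$, then $\sup X$ is stochastically at most $\sup Y$.
- **Dudley (1967).** If $D_0=0$, then $\mathbb E\sup|D|\le C\int_0^\infty\sqrt{\log n(\eta)}\,d\eta$. Here $n(\eta)$ is the covering number at radius $\eta$ for the distance $\|D_s-D_t\|$.
- **Gaussian Poincaré inequality** (Boucheron et al., 2013). For an almost surely bounded process, $\operatorname{Var}(\sup|D|)\le\sup_t\|D_t\|^2$.

### A.1 Three layer rules and their stability

A *count process* is a nondecreasing real random sequence $(N_t)_{t\ge0}$ with $N_0=0$ and finite *size* $a=\|N_\infty\|$. We extend inputs by silence after $T$. By causality this changes nothing up to $T$.

Write $\Delta N_t=N_t-N_{t-1}$. Monotonicity gives
$$\|N_t-N_s\|^2\le\|N_t\|^2-\|N_s\|^2\qquad(s\le t).\tag{2}$$

The *drive* of $N$ is $X_t=gW(N_t)$, where $W$ is a linear isometry into a space of centered Gaussian variables. For two count processes on one probability space we use the same $W$, which keeps later layers coupled. Their distance is $d(N,\tilde N)=\sup_t\|N_t-\tilde N_t\|$. It bounds the difference of their sizes.

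Three rules turn a drive into a count process starting at zero:
$$\mathsf M_t=\max_{0\le q\le t}X_q,\qquad \mathsf F_t=\max\{\mathsf F_{t-1},\min\{X_t,\mathsf F_{t-1}+1\}\},\qquad \mathsf S_t=\lfloor\mathsf F_t\rfloor .$$
The floor commutes with maxima, minima and adding one, so $\mathsf S$ is exactly the spiking rule (1). By induction, $0\le\mathsf S\le\mathsf F\le\mathsf M$, and both $\mathsf F$ and $\mathsf M$ are 1-Lipschitz in the supremum norm.

**Lemma A.1 (One layer).** *If $N$ has size $a$, then $\mathsf M_\infty$ is stochastically at most $ga|G|$. All three rules give size at most $ga$. The rules $\mathsf F$ and $\mathsf M$ give size at least $ra$.*

*Proof.* For $s\le t$ we have $\mathbb EX_sX_t\ge\mathbb EX_s^2$. Compare $X$ by Slepian's inequality with Brownian motion sampled at the times $\mathbb EX_t^2\le g^2a^2$. The reflection principle gives the upper bounds.

Since $\mathsf F_\infty<\infty$, eventually $\Delta\mathsf F_t<1$, which forces $\mathsf F_t\ge X_t$. A subsequence of $X_t$ converges almost surely to $X_\infty=gW(N_\infty)$. Hence $\mathsf F_\infty\ge(X_\infty)_+$, whose norm is $ra$. ∎

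**Lemma A.2 (Stability).** *Let $m\ge1$ and $\bar g=\max\{g,1\}$. Generate $N^i$ by one of the three rules $\mathsf R$, and $\tilde N^i$ by $\tilde{\mathsf R}\in\{\mathsf F,\mathsf M\}$, from initial processes of size at most $a$. Let $X^i$ be the drive of $N^i$. Suppose*
$$d(N^0,\tilde N^0)\le e^{-m}a,\qquad d\big(\mathsf R(X^i),\tilde{\mathsf R}(X^i)\big)\le e^{-m}\bar g^{\,i+1}a\quad(i\ge0).$$
*Then $d(N^i,\tilde N^i)\le(C\sqrt m)^ie^{-m}a$ for all $i$.*

*Proof.* First take processes of size at most $b$ and distance at most $\epsilon b$, with $0<\epsilon\le1$. Put $D=(X-\tilde X)/(gb)$. Then $\|D_t\|\le\epsilon$, and (2) gives
$$\|D_t-D_s\|^2\le2|v_t-v_s|,\qquad v_t=(\|N_t\|^2+\|\tilde N_t\|^2)/b^2\in[0,2].$$
Thus $n(\eta)\le1+4/\eta^2$, and $n(\eta)=1$ for $\eta>\epsilon$. The Dudley and Poincaré inequalities yield
$$\big\|\sup_t|X_t-\tilde X_t|\big\|\le Cgb\,\epsilon\sqrt{\log(e/\epsilon)}.\tag{3}$$

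Set $\epsilon_i=(C'\sqrt m)^ie^{-m}$ with $C'\ge2$ large. We show by induction that $d(N^i,\tilde N^i)\le\epsilon_i\bar g^{\,i}a$. Both sizes at layer $i$ are at most $\bar g^{\,i}a$. If $\epsilon_i\ge1$, then $\epsilon_{i+1}\ge2$ and the next bound is trivial. Otherwise, (3) and the Lipschitz property of $\tilde{\mathsf R}$ bound the next distance by
$$\big(e^{-m}+C\epsilon_i\sqrt{1+m}\big)\bar g^{\,i+1}a\le\epsilon_{i+1}\bar g^{\,i+1}a.\qquad∎$$

**Proof of Proposition 3.1.** Apply Lemma A.2 with rules $\mathsf S$ and $\mathsf F$, with $\tilde N^0_t=\min\{t/T,1\}N^0_T$ and $e^{-m}=3/a$. The two rules differ by at most one.

On $t\le T$, the rule $\mathsf F$ sends a linear drive $tZ$ to $t\min\{Z_+,1\}$. By induction every $\tilde N^\ell$ is linear there, and $\|\tilde N^L_T\|^2=T^2K_L^{\rm clip}$. ∎

### A.2 Deadlines and the factor two

The next lemma shows that a layer recovers almost all of its ReLU response if it is given extra time, whatever arrives meanwhile.

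**Lemma A.3 (Deadlines).** *Let $N'=\mathsf S(X)$, where $X$ is the drive of $N$. Let $t\ge0$ and $w,y\ge1$ be integers.*

*(a) If $X_v\ge y$ for at least $y$ times $v\le t$, then $N'_t\ge y$.*

*(b) $\mathbb P(N'_{t+w}\ge y)\ge\mathbb P(X_t\ge y)-y/w$.*

*(c) Some $v\in(t,t+w]$ satisfies*
$$\|N'_{t+w}\mathbf 1\{X_v>0\}\|\ge r\|N_v\|\Big(1-2\big(\|N'_{t+w}\|/w\big)^{1/4}\Big)-1 .$$

*(d) If $\|N_t\|\ge A>0$, then $\|N'_{t+w}\|\ge rA\big(1-2(rA/w)^{1/4}\big)-1$.*

*Proof.* (a) While the count is below $y$, each such time triggers a spike.

(b) Let $J$ count the times $v\in(t,t+w]$ with $X_v\ge y$. The variance of $X_v$ is nondecreasing, so $\mathbb EJ\ge w\,\mathbb P(X_t\ge y)$. By (a), $J\le y+w\mathbf 1\{N'_{t+w}\ge y\}$. Take expectations.

(c) Choose $v$ in the window with $\mathbb P(\Delta N'_v=1)\le\|N'_{t+w}\|/w$. If no spike occurs at $v$, then $X_v<N'_{t+w}+1$. Therefore
$$(X_v)_+\le N'_{t+w}\mathbf 1\{X_v>0\}+1+(X_v)_+\Delta N'_v .$$
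Take norms and apply Hölder's inequality to the last term. Use $\|(X_v)_+\|=r\|N_v\|$ and $\|(X_v)_+\|_4=6^{1/4}r\|N_v\|$.

(d) This is trivial if $\|N'_{t+w}\|\ge rA$ or the bracket is negative. Otherwise use (c) and $\|N_v\|\ge A$. ∎

**Proof of Theorem 3.2.** Lemma A.1 gives $a_L(T)\le g^La_0(T)$, which is the upper bound.

Take $n$ input neurons and $T=n^2$. In $x_n$, neuron $i$ fires at the times $t\equiv i\pmod n$. In $x'_n$, it fires throughout the $i$th block of $n$ bins. This is a permutation pair with $a_0(T)=n$.

Proposition 3.1 applies to $x_n$ with error $o(n)$. Since $K_0=n^{-2}\to0$, dominated convergence gives $K^{\rm clip}_L/K^{\rm ReLU}_L\to1$. This proves the first limit.

For $x'_n$, the first drive has increments $gG_i/\sqrt n$ in block $i$, with independent standard normal $G_i$. With probability tending to one, all these increments are at most one, and then $\mathsf F=\mathsf M$. Fix $0<\epsilon<1$. Donsker's theorem, the reflection principle and Fatou's lemma give
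$$\liminf_n a_1((1-\epsilon)T)/n\ge g\sqrt{1-\epsilon}.$$

Apply Lemma A.3(d) to the remaining $L-1$ layers, with $w=\lfloor\epsilon T/L\rfloor$ and $A$ of order $n$. Since $A/w\to0$,
$$\liminf_n a_L(T)/n\ge r^{L-1}g\sqrt{1-\epsilon}=r^L\sqrt{2(1-\epsilon)}.$$
Let $\epsilon\to0$. Finally, $T^{-2}=o(K_L^{\rm ReLU})$, so $\Gamma_L\ge2$. ∎

### A.3 Amplification above the threshold

In this section $r>1$ and all layers are spiking. Call layer $\ell$ *$(A,z)$-loaded* if
$$A\ge z\qquad\text{and}\qquad a_\ell(zA)\ge A .$$
Such a layer reaches root-mean-square count $A$ by time $zA$.

**Lemma A.4 (Propagation).** *There are constants $C_1$ and $z_0\ge1$ such that the following holds whenever layer $\ell$ is $(A,z)$-loaded and $z\ge z_0$.*

*(a) Put $A'=rA(1-C_1z^{-1/4})$. Then $A'\ge A$, and layer $\ell+1$ is $(A',z')$-loaded for every $z'\in[r^{-2/3}z,z]$.*

*(b) If $z>z_0$, put $k(z)=\lceil\frac32\log_r(z/z_0)\rceil$. Layer $\ell+k(z)$ is $(A'',z_0)$-loaded for some $A''\in[\frac12r^{k(z)}A,\ r^{k(z)}A]$.*

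*Proof.* Use Lemma A.3(d) with $t=\lfloor zA\rfloor$ and $t+w=\lfloor r^{1/6}zA\rfloor$. For large $z$ we have $w\ge czA$. Since $A\ge z$, this gives $a_{\ell+1}(r^{1/6}zA)\ge A'$ for a suitable $C_1$. Choose $z_0$ so large that also
$$C_1z_0^{-1/4}\le\tfrac12(1-r^{-1/6}).$$
Then $A'\ge r^{5/6}A$ and $z'A'\ge r^{1/6}zA$, which proves (a).

For (b), apply (a) at the successive parameters $zr^{-2i/3}$, $0\le i<k(z)$, and end at $z_0$. The relative losses sum to at most $C_1z_0^{-1/4}/(1-r^{-1/6})\le\frac12$. ∎

We now follow one burst with two deadlines. The short deadline produces a gain independent of $z$. The long deadline makes all losses vanish as $z$ grows.

**Lemma A.5 (Strict gain).** *There are $z_*>z_0$, an integer $k_*\ge1$ and $\Lambda>r$ with the following property. If layer $\ell$ is $(A,z_*)$-loaded, then layer $\ell+k_*$ is $(\Lambda^{k_*}A,z_*)$-loaded, and*
$$a_{\ell+j}(z_*\Lambda^jA)\ge\Lambda^{j-k_*}A\qquad(j\ge0).\tag{4}$$

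*Proof.* Suppose layer $\ell$ is $(A,z)$-loaded with $z$ large. Put $k=k(z)$ and $B=r^kA$. Let $N=N^{\ell+k}$, with drive $X$ and output $N'$. Define
$$s=\lfloor z_0B\rfloor,\qquad t=\lfloor zB\rfloor,\qquad t'=\lfloor rzB\rfloor .$$
Below, $o(1)$ refers to $z\to\infty$, uniformly in the input, $\ell$ and $A\ge z$.

*Step 1: early and late counts.* Lemma A.4(b) gives $\|N_s\|\ge B/2$. Applying Lemma A.4(a) with $z'=z$ throughout, and using $kz^{-1/4}\to0$, gives
$$\|N_t\|\ge(1-o(1))B,\qquad a_{\ell+k-1}(zB/r)\ge(1-o(1))B/r .$$
Hence the drive entering layer $\ell+k$ has standard deviation at least $B$ at time $\lfloor zB/r\rfloor$. Apply Lemma A.3(b) between that time and $t$, with $y=\lceil72z_0B\rceil$. For large $z$,
$$\mathbb P(N_t\ge72z_0B)\ge p_0:=\tfrac12\mathbb P(G\ge73z_0).\tag{5}$$

*Step 2: the ReLU contribution.* Our aim is $\|N'_{t'}\|\ge(1+\kappa)rB$ for a constant $\kappa\in(0,1]$. We may therefore assume $\|N'_{t'}\|\le2rB$. Lemma A.3(c) supplies $v\in(t,t']$ with
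$$\|N'_{t'}\mathbf 1\{X_v>0\}\|\ge(1-o(1))\,r\|N_v\|-1\ge(1-o(1))\,rB.\tag{6}$$
The first inequality also gives $\|N_v\|\le3B$ for large $z$.

*Step 3: early and late counts are not proportional.* Write $N_s=\alpha N_v+R$, with $R$ orthogonal to $N_v$. Since $0\le N_s\le N_v$,
$$1\ge\alpha\ge\|N_s\|^2/\|N_v\|^2\ge1/36 .$$
The ceiling gives $N_s\le s\le z_0B$. On the event in (5), it follows that $R\le-z_0B$. Thus $\|R\|\ge z_0\sqrt{p_0}\,B$.

*Step 4: extra spikes.* We have $X_s=\alpha X_v+Y$, where $Y=gW(R)$ is independent of $X_v$. By the bounds on $\|R\|$ and $\|N_v\|$, the event
$$\{-B\le X_v\le0,\ \ Y\ge3B\}$$
has probability at least some $p_1>0$ depending only on $g$. On this event $X_s\ge2B$.

Let $\delta=p_1/(2g)$ and $y=\lfloor\delta B\rfloor$. Since $\mathbb E|\Delta X_q|\le g$, Markov's inequality gives
$$\mathbb P\Big(\sum_{q=s+1}^{s+y}|\Delta X_q|>B\Big)\le p_1/2 .$$
So with probability at least $p_1/2$, we have both $X_v\le0$ and $X_q\ge B\ge y$ for all $q\in(s,s+y]$. For large $z$, $s+y\le t'$ and $y\ge\delta B/2$. Lemma A.3(a) then gives
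$$\|N'_{t'}\mathbf 1\{X_v\le0\}\|^2\ge p_1\delta^2B^2/8 .$$

*Step 5: iteration.* Adding the square of (6) yields
$$\|N'_{t'}\|^2\ge\big(r^2+p_1\delta^2/8-o(1)\big)B^2 .$$
Fix $z=z_*$ large. Then $\|N'_{t'}\|\ge(1+\kappa)rB$ for a constant $\kappa\in(0,1]$, so layer $\ell+k+1$ is $((1+\kappa)rB,z_*)$-loaded. Set $k_*=k(z_*)+1$ and $\Lambda=r(1+\kappa)^{1/k_*}$.

For (4), apply this conclusion $\lfloor j/k_*\rfloor$ times and use Lemma A.4(a) on the remaining layers. Layer $\ell+j$ is then $(A_j,z_*)$-loaded with $\Lambda^{j-k_*}A\le A_j\le\Lambda^jA$. ∎

**Proof of Theorem 3.3.** Define
$$\frac1\theta=\frac3{2\log r}+\frac1{2\log\Lambda},\qquad p=\lceil e^{\theta(L+b)}\rceil,$$
where the constant $b\ge0$ is chosen below. Since $\Lambda>r$, we have $\zeta:=2\theta-\log r>0$.

Take $p^2$ input neurons and a period of $p(p+1)$ bins with one spike per bin. Within the period, neuron 1 fires $p+1$ times and every other neuron fires once. Let $x$ repeat this period $n\ge p$ times, so that $T=np(p+1)$. Obtain $x'$ by moving all the bins of neuron 1 to the front.

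For both inputs, $a_0(T)^2=2n^2(p+1)/p\le4n^2$. Hence
$$T^{-1}\le\sqrt{K^{\rm ReLU}_L}\le2r^Lp^{-2}\le2e^{-\zeta L}.\tag{7}$$

*The input $x'$.* Here $a_0(pn)=n$, so layer 0 is $(n,p)$-loaded. By Lemma A.4(b), layer $k(p)$ is $(A,z_0)$-loaded with $A\asymp p^{3/2}n$. For large $L$ it is therefore $(A,z_*)$-loaded. The number of remaining layers is
$$j=L-k(p)=\tfrac12\log_\Lambda p-b+O(1).$$
Thus $\Lambda^jA\asymp\Lambda^{-b}T$, with implied constants independent of $b$, $L$ and $n$. Fix $b$ so that $z_*\Lambda^jA\le T$. For large $L$ we have $j\ge0$, and (4) gives $a_L(T)\ge cT$.

Taking $n=p$ and using (7) proves the claim about $\Gamma_L$.

*The input $x$.* The count of neuron 1 differs from linear growth by at most $p+1$, and every other count by at most one. Neuron 1 has weight $p^{-2}$, so Proposition 3.1 applies with $a=2n$. For large $L$ and all $n\ge L^L$,
$$a_L(T)\le2nr^L+3\big(C\sqrt{\log2n}\big)^L\le3nr^L .$$
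Hence $K_L(x)\le9e^{-2\zeta L}$. The choice $n=L^L$ gives $T\le e^{CL\log L}$, and every larger $n$ also works. ∎

### A.4 Running maxima straighten count processes

For a sequence of layers, let $a_i$ be the size at layer $i$ and put
$$\gamma_i=\frac{a_{i+1}}{r\,a_i}.$$
Lemma A.1 gives $\gamma_i\le\sqrt2$ for all three rules, and $\gamma_i\ge1$ for $\mathsf F$ and $\mathsf M$.

For a nonzero count process with finitely many nonzero increments, define its length $\mathcal L=\sum_t\|\Delta N_t\|$ and the ratio $\tau=\mathcal L/a\ge1$.

**Lemma A.6 (Length contraction).** *One $\mathsf M$-layer gives $\mathcal L'\le r\mathcal L$ and $\tau'\le2\tau^{3/4}$. If $\tau\le32$, then also $\tau'\le\tau-c(\tau-1)^{3/2}$.*

*Proof.* For $p\in[0,1]$ let
$$\phi(p)=\frac2{\sqrt\pi}\int_0^p\sqrt{\log(1/u)}\,du .$$
This function is increasing and concave, with $\phi(1)=1$. The Cauchy–Schwarz inequality and $\log(1/u)\ge1-u$ give, respectively,
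$$\phi(p)\le2\sqrt{p/\pi},\qquad \phi(p)\le1-\tfrac4{3\sqrt\pi}(1-p)^{3/2}.\tag{8}$$

Suppose $0\le Z\le G_+$ and $\mathbb EZ=p/\sqrt{2\pi}$ with $p>0$. Choose $y\ge0$ with $e^{-y^2/2}=p$, so that $\mathbb EZ=\mathbb E[G;G>y]$. Pointwise, $Z^2\le yZ+G_+(G-y)_+$. Therefore
$$\mathbb EZ^2\le\mathbb E[G^2;G>y]=\phi(p)/2 .\tag{9}$$
The bound $\mathbb EZ^2\le\phi(p)/2$ is trivial for $p=0$.

Now $0\le\Delta\mathsf M_t\le(\Delta X_t)_+$. Apply (9) to $Z=\Delta\mathsf M_t/(g\|\Delta N_t\|)$ for each nonzero increment of $N$. Jensen's inequality for $\sqrt\phi$, with weights $\|\Delta N_t\|/\mathcal L$, yields
$$\mathcal L'\le r\mathcal L\sqrt{\phi(\bar p)},\qquad \bar p=\frac{\sqrt{2\pi}\,\mathbb E\mathsf M_\infty}{g\mathcal L}.$$
Since $a'\ge ra$, we get $\tau'\le\tau\sqrt{\phi(\bar p)}$.

Lemma A.1 gives $\bar p\le2/\tau$. The first bound in (8) then gives $\tau'\le2\tau^{3/4}$.

Closing the path of $X$ by a return to zero shows that
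$$2(\max X-\min X)\le\sum_t|\Delta X_t|+|X_\infty| .$$
Taking expectations and using symmetry gives $\bar p\le(1+1/\tau)/2$. The second bound in (8) gives the last claim. ∎

**Proposition A.7 (Summable excess without the ceiling).** *For $\mathsf M$-layers started from any nonzero count process,*
$$\gamma_k\le1+C(1+k)^{-2}.$$
*In particular, $a_L\le Cr^La_0$ at every gain.*

*Proof.* It suffices to treat large $k$. Put $m=k^2$ and $n=\lceil e^{2m}\rceil$. Divide time into at most $n+1$ intervals according to the value of $\lfloor n\|N^0_t\|^2/a_0^2\rfloor$. On each interval, let $\tilde N^0$ equal the value of $N^0$ at the interval's first time.

By (2), $d(N^0,\tilde N^0)\le e^{-m}a_0$. The process $\tilde N^0$ has at most $n$ nonzero increments, so (2) and Cauchy–Schwarz give $\tilde\tau_0\le\sqrt n$.

Run $\mathsf M$-layers from $\tilde N^0$. Lemma A.6 gives $\tilde\tau_{i+1}/16\le(\tilde\tau_i/16)^{3/4}$, so $\tilde\tau_i\le32$ after $O(\log k)$ layers. From then on, each layer increases $(\tilde\tau_i-1)^{-1/2}$ by at least $c/2$, unless $\tilde\tau_i$ has reached one, where it stays. Hence $\tilde\tau_k\le1+Ck^{-2}$, and
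$$\tilde a_{k+1}\le\tilde{\mathcal L}_{k+1}\le r\tilde{\mathcal L}_k\le r(1+Ck^{-2})\,\tilde a_k .$$

Lemma A.2 and $a_i\ge r^ia_0$ give $|\tilde a_i/a_i-1|\le(Ck)^{k+1}e^{-k^2}$ for $i\le k+1$. This transfers the bound to $\gamma_k$. ∎

### A.5 Restoring the ceiling and integer counts

From now on $g\le\sqrt2$. Define
$$V=\sum_t\|\Delta N_t\|^2,\qquad\beta=V/a .$$
A nonzero process with increments in $\{0,1\}$ has $V=\mathbb EN_\infty\le a$, and hence $\beta\le1$.

**Lemma A.8 (Energy controls the ceiling).** *One $\mathsf F$-layer gives $V'\le r^2V$ and $\beta'\le r\beta$. Moreover, $d(\mathsf F(X),\mathsf M(X))\le ga\beta^{1/4}$.*

*Proof.* Let $b_t=(X_t-\mathsf F_t)_+$ and $y_t=(X_t-\mathsf F_{t-1})_+$. Then
$$\Delta\mathsf F_t=\min\{y_t,1\},\qquad b_t=(y_t-1)_+,\qquad y_t\le b_{t-1}+(\Delta X_t)_+ .$$
On $[0,\infty)$, the function $\psi(y)=\min\{y,1\}^2+2(y-1)_+$ is increasing, 2-Lipschitz and at most $y^2$. Therefore
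$$(\Delta\mathsf F_t)^2+2b_t=\psi(y_t)\le(\Delta X_t)_+^2+2b_{t-1}.$$
Summing over time gives $V'\le r^2V$. With $a'\ge ra$, this gives $\beta'\le r\beta$.

The same sum gives $\sup_tb_t\le\frac12\sum_t(\Delta X_t)_+^2$. Put $D=\sup_t(\mathsf M_t-\mathsf F_t)$. Since $\mathsf F$ is nondecreasing, $D\le\sup_tb_t$, so $\mathbb ED\le g^2V/4$. Also $D\le\mathsf M_\infty$, so Lemma A.1 gives $\mathbb ED^3\le2g^3a^3$. Thus
$$\|D\|^4\le\mathbb ED\cdot\mathbb ED^3\le(ga)^4\beta.\qquad∎$$

**Proposition A.9 (Layers with a ceiling).** *Run $\mathsf F$-layers from a nonzero count process with increments in $\{0,1\}$. If $r<1$, then $\gamma_j\le1+C(1+j)^{-3/2}$. If $r=1$, then $a_j\le e^{C\sqrt j}a_0$.*

*Proof.* Let $m$ be large and suppose $\beta_i\le e^{-4m}$. By Lemma A.8 this persists at later layers, and Lemma A.2 applies with $\mathsf M$-layers started from $N^i$.

After $k$ further layers both sizes are at least $r^ka_i$. For $k\le m^{3/4}+1$, their relative difference is therefore at most $(C\sqrt m)^ke^{-m}\le e^{-m/2}$. Proposition A.7 now gives
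$$\beta_i\le e^{-4m},\quad1\le k\le m^{3/4}\quad\Longrightarrow\quad\gamma_{i+k}\le1+Ck^{-2}.\tag{10}$$

It suffices to treat large $j$. If $r<1$, take $m=\frac j8\log(1/r)$, $k=\lfloor m^{3/4}\rfloor$ and $i=j-k\ge j/2$. Then $\beta_i\le r^i\le e^{-4m}$, and (10) proves the claim.

If $r=1$, then $\beta_i\le a_0/a_i$. Take $m=\sqrt j$ and $k=\lceil j^{1/4}\rceil$. Let $i\le j$ be the first index with $a_i\ge e^{4m}a_0$. If there is none, we are done. Otherwise $a_i\le\sqrt2e^{4m}a_0$, and (10) bounds every $\gamma$ from index $i+k$ onward by $1+Cj^{-1/2}$. Hence
$$a_j\le2^{(k+1)/2}e^{4m}(1+Cj^{-1/2})^j\,a_0\le e^{C'\sqrt j}a_0.\qquad∎$$

**Proof of Theorem 3.4.** Let $a_\ell$ now denote the sizes of the spiking layers, so that $a_0=a_0(T)$ and $a_L(T)\le a_L$.

Suppose $a_\ell\ge e^m$ with $m$ large. Start $\mathsf F$-layers from $N^\ell$, and call their sizes $\tilde a_i$. Since $|\mathsf S-\mathsf F|\le1$ and $\tilde a_i\ge r^ia_\ell$, Lemma A.2 gives
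$$|a_{\ell+i}/\tilde a_i-1|\le e^{-m/2}\qquad(i\le m^{3/4}+1).\tag{11}$$

*The case $r<1$.* Suppose $a_\ell=e^{2m}$ is large, and put $j=\min\{\ell,\lfloor m^{3/4}\rfloor\}$. Lemma A.1 gives $a_{\ell-j}\ge2^{-j/2}a_\ell\ge e^m$. Apply (11) and Proposition A.9 from layer $\ell-j$ to obtain
$$\gamma_\ell\le1+C(1+\ell)^{-3/2}+C(\log a_\ell)^{-9/8}.\tag{12}$$

Choose constants $\ell_0$ and $a_*\ge e$ such that, whenever $\ell\ge\ell_0$ and $a_\ell\ge a_*$, (12) holds and implies $a_{\ell+1}\le\sqrt r\,a_\ell$. Depths $L\le\ell_0$ are covered by Theorem 3.2. For larger $L$ there are two possibilities.

- Some $\ell\in[\ell_0,L]$ has $a_\ell<a_*$. Then every later size is at most $\sqrt2a_*$.
- No such $\ell$ exists. Then $a_\ell\ge a_*r^{-(L-\ell)/2}$ throughout this range. Both error terms in (12) have bounded sums, so $a_L\le Cr^{L-\ell_0}a_{\ell_0}\le C'r^La_0$.

In either case $a_L\le C(r^La_0+1)$, which bounds $\Gamma_L$ uniformly in $L$.

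*The case $r=1$.* For large $L$, put $j=\lceil\sqrt L\rceil$ and $m=j^{4/3}$. If $a_\ell\ge e^m$, then (11) and Proposition A.9 give $a_{\ell+j}\le2e^{C\sqrt j}a_\ell$. Otherwise Lemma A.1 gives $a_{\ell+j}\le2^{j/2}e^m$.

So $\max\{a_\ell,2^{j/2}e^m\}$ grows by a factor of at most $2e^{C\sqrt j}$ over each block of $j$ layers. The last incomplete block contributes at most $2^{j/2}$. Therefore
$$a_L\le2^je^m\big(2e^{C\sqrt j}\big)^{L/j}(a_0+1)\le e^{C'L^{3/4}}(a_0+1).$$
Squaring gives the bound on $\Gamma_L$ for large $L$, and Theorem 3.2 covers the remaining depths. ∎
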